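# The Price of Rank in the Basic SDP Relaxation of Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Zhou showed that a solution of the basic SDP relaxation of Sparse Principal Component Analysis can be rounded with a loss of $\mathcal O(r\log d)$ if it has rank $r$, and of $\mathcal O(\log^2 d)$ if its eigenvalues decay exponentially. Here $d$ is the number of features. We ask how much of this loss is unavoidable. We give a deterministic rounding that loses $\mathcal O(\sqrt{r/\log r})$ in the first case, and a constant depending only on the decay rate in the second. Both bounds are independent of the dimension and of the sparsity. The first also holds when $r$ is the rank of the input matrix, and a matching construction shows that the integrality gap on inputs of rank $r$ is $\Theta(\sqrt{r/\log r})$. For optimal SDP solutions of rank $r$, we prove a lower bound of $\Omega(\sqrt r/\log r)$. We also show that replacing the trace in the objective by a Frobenius norm makes the relaxation tight within a factor of two on every positive semidefinite input.

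*Key words:* Sparse PCA, Semidefinite programming, Deterministic rounding, Integrality gap

## 1 Introduction

Given a positive semidefinite matrix $A\in\mathbb R^{d\times d}$ and a positive integer $k\le d$, Sparse Principal Component Analysis asks for the direction of largest variance that uses at most $k$ features:

$$\mathrm{OPT}:=\max\ x^\top Ax\quad\text{s.t. }\|x\|_2=1,\ \|x\|_0\le k.\tag{SPCA}$$

The problem is NP-hard. Its basic semidefinite relaxation [9] is

$$\mathrm{SDP}:=\max\ \operatorname{tr}(AW)\quad\text{s.t. }\operatorname{tr}(W)=1,\ \|W\|_1\le k,\ W\succeq0,\tag{SPCA-SDP}$$

where $\|W\|_1=\sum_{i,j}|W_{ij}|$.

Del Pia and Zhou [11] round a solution $W$ by sampling a support from the diagonals of $W$ and $A$. Their analysis uses the quantity $\mathrm{SSR}=\sum_i\sqrt{W_{ii}}$. When $k$ is at least logarithmically large, it gives an average ratio of $\mathcal O((1+\mathrm{SSR}^2/k)\log d)$. They then bound SSR under two hypotheses on the spectrum of $W$: low rank and exponential decay. Low rank is of practical interest, since scalable SDP solvers produce low-rank iterates.

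This suggests a question about the relaxation itself. *How much must be lost in rounding a solution of rank $r$, or a solution with exponentially decaying eigenvalues?*

**Our contributions.** We answer this question up to logarithmic factors in the rank and the decay length. When the rank is that of the input, we answer it up to a constant. In the table, the last column bounds the worst-case ratio $\mathrm{SDP}/\mathrm{OPT}$ from below.

| Hypothesis | Ratio in [11] | Ratio in this paper | Lower bound |
|---|---|---|---|
| $\operatorname{rank}W\le r$ | $\mathcal O(r\log d)$ | $\mathcal O(\sqrt{r/\log r})$ | $\Omega(\sqrt r/\log r)$ |
| $\lambda_i(W)\le(1-1/r)^{i-1}\lambda_1(W)$ | $\mathcal O(r\log^2d)$ | $\mathcal O(\sqrt r)$ | $\Omega(\sqrt r/\log r)$ |
| $\operatorname{rank}A\le r$ | not treated | $\mathcal O(\sqrt{r/\log r})$ | $\Omega(\sqrt{r/\log r})$ |

*A Frobenius inequality.* The objective of (SPCA-SDP) is the trace of $A^{1/2}WA^{1/2}$. We prove that the Frobenius norm of this matrix is at most $2\,\mathrm{OPT}$ for every feasible $W$ (Theorem 1). The proof is constructive, and it rounds a solution of rank $r$ with ratio $2\sqrt r$.

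*Dimension-free rounding.* We introduce one parameter $D$, the decay length, that covers all three hypotheses in the table. A deterministic polynomial-time algorithm rounds any feasible solution with ratio $\mathcal O(\sqrt D)$, for every $k$ (Theorem 2). In particular, exponential decay at a fixed rate gives a constant-factor approximation.

*Lower bounds.* The order $\sqrt D$ is optimal (Theorem 5), and the exponent $1/2$ is optimal under each hypothesis of [11] (Theorem 6). A different rounding rule is needed to reach it: choosing supports from the diagonals alone can lose $r/2$, even when the relaxation is exact (Proposition 8).

**Organization of this paper.** Section 2 reviews earlier work. Section 3 contains the algorithms and their guarantees, and Section 4 contains the lower bounds. The longer proofs are in Appendices A and B.

**Notation.** We write $[d]=\{1,\dots,d\}$, and logarithms are natural. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$. The spectral and Frobenius norms are $\|M\|_2$ and $\|M\|_F$. Throughout, $A\succeq0$.

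For nonempty $S\subseteq[d]$, let $\operatorname{val}(S):=\lambda_1(A_{S,S})$. Thus $\mathrm{OPT}=\max_{|S|\le k}\operatorname{val}(S)$. A *leading vector of $S$* is a unit leading eigenvector of $A_{S,S}$, padded with zeros.

We say that $W$ is *rounded with ratio $\rho$* if we find $z$ feasible to (SPCA) with $\operatorname{tr}(AW)\le\rho\,z^\top Az$. If $\operatorname{tr}(AW)\ge\mathrm{SDP}-\epsilon$, this gives $z^\top Az\ge(\mathrm{OPT}-\epsilon)/\rho$. Eigendecompositions are treated as exact operations.

## 2 Related work

We begin with worst-case results on (SPCA-SDP). The closest work is [11], from which we take both spectral hypotheses. Its analysis also covers indefinite inputs with non-negative diagonal, which we do not consider. The rounding of Chowdhury et al. [6] relaxes the sparsity, and its guarantee depends on the quality of a rank-one approximation of $W$. Li and Xie [17] bound the integrality gap by $k$. Chan, Papailiopoulos and Rubinstein [5] construct a gap of $\exp\exp(\Omega(\sqrt{\log\log d}))$.

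For rank-one solutions, constant ratios were proved in [12, 13]. The constant two follows from the comparison of the $k$-support norm with the elastic net by Argyriou, Foygel and Srebro [1]. Our Lemma 9 is an algorithmic form of that comparison. Rank also enters the analysis of other relaxations of sparse PCA [7, 8]. For (SPCA-SDP), we know of no earlier guarantee that is sublinear in the rank of the solution, or independent of $d$ under exponential decay.

Next we turn to algorithms that do not use the relaxation. Inputs of fixed rank can be solved exactly [10, 18] or approximated with nets [2], in time exponential in the rank. The $\min\{\sqrt k,d^{1/3}\}$-approximation of [5] truncates the columns and the leading eigenvector of $A$. Algorithm 1 has a similar design, but it uses the columns of $W$, a reweighted eigenvector, and the truncated power step of [20]. For the related $2\to q$ norm, Hopkins and Tiegel [15] recently improved the dependence on the dimension by polynomial factors. Gaining a logarithm from nets on blocks of small dimension, as Algorithm 2 does, is a known device for approximating radii of convex bodies [4].

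Finally, our lower bounds use random instances. The solution in Theorem 6 is related to the normalized sample covariance matrix used by Krauthgamer, Nadler and Vilenchik [16]. The solution in Theorem 5 adds a multiple of the identity to a random matrix with zero diagonal, as in [3]. We build that matrix from a Riesz product, which places the $\ell_1$ budget on the unusually large entries of $A$.

## 3 Deterministic rounding algorithms for SPCA

In this section, $W$ is any feasible solution to (SPCA-SDP). Let $w_j$ be its $j$-th column, and set

$$\ell_j:=\|w_j\|_1,\qquad J:=\{j\in[d]:\ell_j>0\}.$$

The diagonal of $W$ indicates which features matter, but not which of them belong together. The columns carry that information, so we use them as starting points for a truncated power step. For $x\in\mathbb R^d$, let $S(x)$ be a set of $k$ indices $i$ with the largest values of $|(Ax)_i|$. Ties are always broken arbitrarily.

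> **Algorithm 1** (Column rounding). *Input:* $A$, $W$, $k$.
>
> 1. Find a nonzero $x_0$, supported on $J$, that maximizes $x^\top Ax\big/\sum_{j\in J}(1+1/\ell_j)x_j^2$. This is a generalized eigenvalue problem.
> 2. Take as candidates the sets $S(x_0)$ and $S(w_j)$, $j\in J$.
> 3. Return a leading vector of a candidate $S$ with the largest $\operatorname{val}(S)$.

The second algorithm also uses the spectrum of $W$. We first discard the part of $W$ that does not interact with $A$. Let $Q$ be the orthogonal projection onto the range of $W^{1/2}A$, and let $\widehat W:=W^{1/2}QW^{1/2}$. Then

$$0\preceq\widehat W\preceq W,\qquad A\widehat W=AW,\qquad\operatorname{rank}\widehat W\le\operatorname{rank}(AW).\tag{1}$$

The second relation follows from $AW^{1/2}Q=AW^{1/2}$. The third holds because $W^{1/2}$ is injective on its range, so $\operatorname{rank}Q=\operatorname{rank}(WA)$.

The *decay length* $D=D(A,W)$ is the smallest positive integer such that

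$$\sum_{i>m}\lambda_i(\widehat W)\le De^{-m/D}\qquad\text{for all integers }m\ge0.\tag{2}$$

It is at most $\max\{3,d\}$ by Proposition 3 below, and it can be read off from the eigenvalues.

Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $\widehat W$, in order of decreasing eigenvalue. Let $B:=A^{1/2}$, with columns $b_j$. For each integer $s\ge0$, let $\Pi_s$ be the orthogonal projection onto

$$F_s:=\operatorname{Span}\{Bu_i:i\le\min(5Ds,d)\}.$$

In particular, $\Pi_0=0$. Let $t$ be the smallest positive integer with $9^tk\ge d$. For $1\le s<t$, let $H_s$ consist of the $9^sk$ indices $j$ with the largest $\|\Pi_sb_j\|_2$. Set $H_0:=\emptyset$ and $H_t:=[d]$.

> **Algorithm 2** (Multiscale rounding). *Input:* $A$, $W$, $k$.
>
> 1. Take as candidates the sets $S(w_j)$, $j\in J$.
> 2. For $1\le s\le t$, add the candidate $S(x_s)$, where $x_s$ is a leading vector of $H_s$.
> 3. For $1\le s<t$, split an orthonormal basis of $F_s$ into at most $5D$ blocks of at most $s$ vectors. For each block:
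>    - For $j\in H_s$, let $c_j\in\mathbb R^s$ list the inner products of $b_j$ with the vectors of the block, padded with zeros.
>    - If $c_j\ne0$, label $j$ with a nearest integer vector to $\sqrt s\,c_j/\|c_j\|_2$.
>    - Split each class of equally labelled indices into as few groups of size at most $k$ as possible. Add every group as a candidate.
> 4. Return a leading vector of a candidate $S$ with the largest $\operatorname{val}(S)$.

Since $t=\mathcal O(\log d)$ and $D=\mathcal O(d)$, there are polynomially many candidates. Both algorithms therefore run in polynomial time, and their outputs are feasible to (SPCA).

### 3.1 Approximation guarantees

The two theorems of this subsection are proved in Appendix A.

**Theorem 1.** *Let $W$ be feasible to (SPCA-SDP), and let $z$ be the output of Algorithm 1. Then*

$$\|A^{1/2}WA^{1/2}\|_F\le2\,z^\top Az.$$

*Consequently, $\operatorname{tr}(AW)\le2\sqrt r\,z^\top Az$, where $r=\operatorname{rank}(AW)\le\min\{\operatorname{rank}A,\operatorname{rank}W\}$.*

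**Remark.** Taking $W=xx^\top$ with $x$ optimal to (SPCA), we get

$$\mathrm{OPT}\le\max_{W\text{ feasible}}\|A^{1/2}WA^{1/2}\|_F\le2\,\mathrm{OPT}.$$

So a large integrality gap can only arise by adding up many small eigenvalues.

The constant two is best possible, already in rank one. Let $k\ge2$ and $A=aa^\top$ with $a=(1,k^{-1/2},\dots,k^{-1/2})$, so that $\mathrm{OPT}=2-1/k$. Let $x=(\alpha,\beta,\dots,\beta)\ge0$ satisfy $\|x\|_2=1$ and $\|x\|_1=\sqrt k$. As $d\to\infty$, we have $\alpha\to1$ and $x^\top Ax\to(2-k^{-1/2})^2$. The ratio then tends to two as $k\to\infty$.

Our main result is the following.

**Theorem 2.** *Let $W$ be feasible to (SPCA-SDP), let $D=D(A,W)$, and let $z$ be the output of Algorithm 2. Then*

$$\operatorname{tr}(AW)\le51\sqrt D\;z^\top Az.$$

**Remark.** Neither theorem uses the optimality of $W$. Both therefore apply to feasible iterates of a solver, and to solutions of any relaxation contained in (SPCA-SDP). We have not optimized the constant $51$.

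### 3.2 Assumptions yielding a small decay length

We now show that each hypothesis of [11] bounds $D$ independently of the dimension.

**Proposition 3.** *Suppose that $\operatorname{rank}(AW)\le r$. Then $D\le D'$ for every positive integer $D'$ with $D'\log D'\ge r$. In particular, if $r\ge2$, Algorithm 2 rounds $W$ with ratio $51\sqrt{\lceil2r/\log r\rceil}$.*

*Proof.* By (1), the left side of (2) vanishes for $m\ge r$. For $m<r$, it is at most $1\le D'e^{-r/D'}\le D'e^{-m/D'}$. This proves the first claim. For $D'=\lceil2r/\log r\rceil$ we have $D'\ge\sqrt r$, and hence $D'\log D'\ge r$. ∎

**Proposition 4.** *Suppose that $\lambda_i(W)\le q^{i-1}\lambda_1(W)$ for all $i\in[d]$, where $q\in(0,1)$. Then $D\le\lceil1/(1-q)\rceil$, and Algorithm 2 rounds $W$ with ratio $51\sqrt{\lceil1/(1-q)\rceil}$.*

*Proof.* By (1), $\lambda_i(\widehat W)\le\lambda_i(W)\le q^{i-1}$. So the left side of (2) is at most $q^m/(1-q)$. For $D'=\lceil1/(1-q)\rceil$, we have $q\le e^{-(1-q)}\le e^{-1/D'}$, and thus $q^m/(1-q)\le D'e^{-m/D'}$. ∎

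## 4 Limits of the basic SDP relaxation

In this section, we examine how far the guarantees of Section 3 can be improved. Theorems 5 and 6 and Proposition 7 are proved in Appendix B.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every sufficiently large $r$, there is an instance with $k=r$, $d=r^9$ and $\operatorname{rank}A\le r$ for which*

$$\mathrm{SDP}\ge c\sqrt{r/\log r}\cdot\mathrm{OPT}>0.$$

Together with Proposition 3, this determines the order of the integrality gap in terms of the rank of the input:

$$\sup\left\{\frac{\mathrm{SDP}}{\mathrm{OPT}}:\ 1\le k\le d,\ A\succeq0,\ 1\le\operatorname{rank}A\le r\right\}=\Theta\left(\sqrt{\frac r{\log r}}\right).$$

Taking $r=\lfloor D\log D\rfloor$ also shows that the factor $\sqrt D$ in Theorem 2 is optimal up to a constant.

In Theorem 5, only the input is required to have low rank. The next result places the hypotheses on the optimal solution, as in [11].

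**Theorem 6.** *There is an absolute constant $c>0$ such that, for every sufficiently large $r$, there is an instance with $k=r$ and $d=\lfloor r^{3/2}/2\rfloor$ that has the following properties.*

1. *Every optimal solution to (SPCA-SDP) has rank at most $r$.*
2. *Some optimal solution $W^*$ satisfies $\lambda_i(W^*)\le(1-1/r)^{i-1}\lambda_1(W^*)$ for all $i$.*
3. *$\mathrm{SDP}\ge c\,(\sqrt r/\log r)\cdot\mathrm{OPT}>0$.*

**Remark.** Theorem 6 matches Proposition 3 up to a factor $\mathcal O(\sqrt{\log r})$, and Proposition 4 up to a factor $\mathcal O(\log r)$. We do not know the exact power of the logarithm when the hypothesis is placed on $W$ alone.

The constant ratio of Proposition 4 does not extend to polynomial decay, or even to some faster rates.

**Proposition 7.** *Fix $\gamma\in(0,1/2)$. The ratio $\operatorname{tr}(AW)/\mathrm{OPT}$ is unbounded over instances and feasible solutions $W$ that satisfy $\lambda_{i+1}(W)\le e^{-i^\gamma}$ for all $i$.*

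Lastly, we show that a linear dependence on the rank is inherent in rounding from the diagonal. Call a procedure *diagonal* if it chooses $N$ sets of size at most $k$ using only $k$, the diagonals of $A$ and $W$, and its own randomness, and then returns the best leading vector of these sets. The multi-run algorithm of [11], with the padding rule used in its experiments, is diagonal.

**Proposition 8.** *Fix $r$, $k$ and a diagonal procedure. There is an instance with $d=rk$ and $\mathrm{SDP}=\mathrm{OPT}$, and an optimal solution $W^*$ of rank $r$, on which the procedure reaches the value $2\,\mathrm{OPT}/r$ with probability at most $Nre^{-k/(3r)}$.*

*Proof.* Partition $[d]$ uniformly at random into $r$ parts of size $k$. Let $A_{ij}=1$ if $i$ and $j$ lie in the same part, and $A_{ij}=0$ otherwise. Then $W^*=A/d$ is feasible, has rank $r$, and satisfies $\operatorname{tr}(AW^*)=k=\|A\|_2=\mathrm{OPT}$. Hence it is optimal.

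Both diagonals are constant, so the chosen sets are independent of the partition. For such a set $S$, $\operatorname{val}(S)$ is the size of its largest intersection with a part. Each intersection size is hypergeometric with mean at most $k/r$. The Chernoff bound holds for sampling without replacement [14], so this size is at least $2k/r$ with probability at most $e^{-k/(3r)}$. A union bound proves the claim on average over the partition, and therefore for some fixed partition. ∎

## A Proofs in Section 3

### A.1 Proof of Theorem 1

For $x\in\mathbb R^d$, define

$$\varphi(x):=\|x\|_2^2+\|x\|_1^2/k.$$

The first lemma shows that $\varphi$ bounds the loss in one truncated power step.

**Lemma 9.** *For every $x\in\mathbb R^d$, we have $x^\top Ax\le\operatorname{val}(S(x))\,\varphi(x)$.*

*Proof.* Let $y=Ax$, $S=S(x)$ and $\eta=\min_{i\in S}|y_i|$. Let $\tilde y$ agree with $y$ on $S$ and vanish elsewhere. Since $|y_i|\le\eta$ outside $S$, the Cauchy–Schwarz inequality gives

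$$
\begin{aligned}
x^\top Ax&\le\sum_{i\in S}|x_i|(|y_i|-\eta)+\eta\|x\|_1\\
&\le\varphi(x)^{1/2}\Big(\sum_{i\in S}(|y_i|-\eta)^2+k\eta^2\Big)^{1/2}\le\varphi(x)^{1/2}\|\tilde y\|_2.
\end{aligned}
$$

The last step uses $(|y_i|-\eta)^2+\eta^2\le y_i^2$ for $i\in S$. Because $A\succeq0$, we also have

$$\|\tilde y\|_2^4=(\tilde y^\top Ax)^2\le(\tilde y^\top A\tilde y)(x^\top Ax)\le\operatorname{val}(S)\,\|\tilde y\|_2^2\,x^\top Ax.$$

Hence $(x^\top Ax)^2\le\varphi(x)\|\tilde y\|_2^2\le\varphi(x)\operatorname{val}(S)\,x^\top Ax$, which proves the lemma. ∎

Next, we bound $\varphi$ on the columns of $W$.

**Lemma 10.** *If $W$ is feasible to (SPCA-SDP), then*

$$\sum_{j\in J}\frac{\varphi(w_j)}{\ell_j}\le2\qquad\text{and}\qquad\sum_{j\in J}\varphi(w_j)\le2.$$

*Proof.* The rows and columns of $W$ outside $J$ vanish, so we restrict all indices to $J$. Let $L=\operatorname{diag}(\ell_j)$. The matrix $L-W$ is symmetric and diagonally dominant with non-negative diagonal, so $W\preceq L$. It follows that $W^{1/2}L^{-1}W^{1/2}\preceq I$, and therefore

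$$\sum_{i,j}\frac{W_{ij}^2}{\ell_j}=\operatorname{tr}(WL^{-1}W)\le\operatorname{tr}(W)=1.\tag{3}$$

The first claim follows from (3) and $\sum_j\ell_j\le k$.

For the second claim, $\sum_j\|w_j\|_2^2=\operatorname{tr}(W^2)\le1$. By Cauchy–Schwarz, every $x$ supported on $J$ satisfies

$$\|x\|_1^2\le\Big(\sum_i\ell_i\Big)\sum_i\frac{x_i^2}{\ell_i}\le k\sum_i\frac{x_i^2}{\ell_i}.\tag{4}$$

Applying (4) to each $w_j$, and using (3) and the symmetry of $W$, we get $\sum_j\|w_j\|_1^2/k\le1$. ∎

*Proof of Theorem 1.* Let $\nu=z^\top Az$ and $\Delta=\operatorname{diag}(1+1/\ell_j)_{j\in J}$. By Lemma 9 and (4),

$$x_0^\top Ax_0\le\nu\,\varphi(x_0)\le\nu\sum_{j\in J}(1+1/\ell_j)(x_0)_j^2.$$

The choice of $x_0$ then implies $A_{J,J}\preceq\nu\Delta$. The matrix $WAW$ is positive semidefinite and vanishes outside $J\times J$. Using Lemmas 9 and 10, we obtain

$$
\begin{aligned}
\|A^{1/2}WA^{1/2}\|_F^2=\operatorname{tr}(A\cdot WAW)
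&\le\nu\sum_{j\in J}(1+1/\ell_j)\,w_j^\top Aw_j\\
&\le\nu^2\sum_{j\in J}(1+1/\ell_j)\,\varphi(w_j)\le4\nu^2.
\end{aligned}
$$

Finally, $A^{1/2}WA^{1/2}$ has the same eigenvalues as $AW$, so at most $r$ of them are nonzero. Its trace is thus at most $\sqrt r$ times its Frobenius norm. ∎

### A.2 Proof of Theorem 2

Let $z$ be the output of Algorithm 2, and let $\nu=z^\top Az$. The proof compares two exponential rates. At level $s$, all but $9^sk$ of the vectors $b_j$ have a short projection onto $F_s$. Meanwhile, the eigenvalues of $\widehat W$ beyond level $s$ sum to at most $D\cdot81^{-s}$. We first record what the candidates in steps 2 and 3 guarantee.

**Lemma 11.** *The following hold.*

1. *For $1\le s\le t$, we have $\|A_{H_s,H_s}\|_2\le(1+9^s)\nu$.*
2. *For $0\le s<t$ and $j\notin H_s$, we have $\|\Pi_sb_j\|_2^2\le40D\nu/(3k)$.*

*Proof.* The unit vector $x_s$ has at most $9^sk$ nonzero entries, so $\varphi(x_s)\le1+9^s$. Part 1 follows from Lemma 9.

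Part 2 is trivial for $s=0$. Let $1\le s<t$, and fix a block in step 3. Suppose that $j$ has label $y$, and write $p=\sqrt s\,c_j/\|c_j\|_2$. Then $\|p-y\|_2\le\sqrt s/2=\|p\|_2/2$. So $y\ne0$, and the distance from $p$ to the line spanned by $y$ is at most $\|p\|_2/2$. This gives

$$\langle c_j,y/\|y\|_2\rangle^2\ge\tfrac34\|c_j\|_2^2.$$

The padded coordinates of $y$ are zero. Hence $y/\|y\|_2$ lists the coordinates of a unit vector $v$ in the span of the block. Every group $G$ with label $y$ is a candidate, and $A_{G,G}$ is the Gram matrix of $(b_j)_{j\in G}$. Therefore

$$\nu\ge\operatorname{val}(G)\ge\sum_{j\in G}\langle b_j,v\rangle^2\ge\tfrac34\sum_{j\in G}\|c_j\|_2^2.\tag{5}$$

We now count the groups. Each label satisfies $\|y\|_1\le\|p\|_1+s/2\le3s/2$. So the number of labels is at most

$$\sum_{y\in\mathbb Z^s}2^{3s/2-\|y\|_1}=(2^{3/2}\cdot3)^s\le9^s.$$

The block thus produces at most $|H_s|/k+9^s=2\cdot9^s$ groups. Summing (5) over these groups and over the at most $5D$ blocks yields

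$$\sum_{j\in H_s}\|\Pi_sb_j\|_2^2\le5D\cdot2\cdot9^s\cdot\tfrac43\nu=|H_s|\cdot\frac{40D\nu}{3k}.$$

By the definition of $H_s$, the value of $\|\Pi_sb_j\|_2^2$ at any $j\notin H_s$ is at most its average over $H_s$. ∎

*Proof of Theorem 2.* For $0\le s<t$, let $E_s:=H_{s+1}\setminus(H_0\cup\dots\cup H_s)$. These sets partition $[d]$, because $H_t=[d]$. Write

$$T:=\operatorname{tr}(AW)=\sum_j\langle b_j,Bw_j\rangle=T_1+T_2,$$

where

$$T_1:=\sum_{s=0}^{t-1}\sum_{j\in E_s}\langle\Pi_sb_j,Bw_j\rangle,\qquad T_2:=\sum_{s=0}^{t-1}\sum_{j\in E_s}\langle b_j,(I-\Pi_s)Bw_j\rangle.$$

**Upper bound on $T_1$.** By Cauchy–Schwarz and Lemmas 9 and 10,

$$\sum_j\|Bw_j\|_2\le\Big(\sum_{j\in J}\ell_j\Big)^{1/2}\Big(\sum_{j\in J}\frac{w_j^\top Aw_j}{\ell_j}\Big)^{1/2}\le\sqrt{2k\nu}.$$

Since $E_s\cap H_s=\emptyset$, part 2 of Lemma 11 gives

$$T_1\le\sqrt{\frac{40D\nu}{3k}}\cdot\sqrt{2k\nu}=\sqrt{\frac{80D}3}\;\nu.\tag{6}$$

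**Upper bound on $T_2$.** Write $\lambda_i=\lambda_i(\widehat W)$. The matrices $A$ and $B$ have the same kernel, so (1) implies $BW=B\widehat W$. Hence

$$Bw_j=\sum_i\lambda_i(u_i)_j\,Bu_i,\qquad\sum_i\lambda_i\|Bu_i\|_2^2=\operatorname{tr}(A\widehat W)=T.$$

Fix $s$, and let $\tilde u_i$ agree with $u_i$ on $E_s$ and vanish elsewhere. As $(I-\Pi_s)Bu_i=0$ for $i\le5Ds$, the $s$-th term of $T_2$ equals

$$\sum_{i>5Ds}\lambda_i\langle B\tilde u_i,(I-\Pi_s)Bu_i\rangle.$$

By Cauchy–Schwarz, this is at most

$$\Big(\sum_{i>5Ds}\lambda_i\|B\tilde u_i\|_2^2\Big)^{1/2}\sqrt T.$$

Since $E_s\subseteq H_{s+1}$, part 1 of Lemma 11 gives $\|B\tilde u_i\|_2^2\le(1+9^{s+1})\nu\le10\cdot9^s\nu$. From (2), $\operatorname{tr}(\widehat W)\le1$ and $e^5>81$, we get $\sum_{i>5Ds}\lambda_i\le\min\{1,D\cdot81^{-s}\}$. Therefore

$$T_2\le\sqrt{10\nu T}\;\sum_{s\ge0}\min\{3^s,\sqrt D\,3^{-s}\}.$$

Let $h=D^{1/4}\ge1$, and let $a\in(h/3,h]$ be the largest power of $3$ not exceeding $h$. Splitting the last sum at $3^s=a$ bounds it by $3a/2+h^2/(2a)$. This expression is convex in $a$, and it equals $2h$ at both $a=h/3$ and $a=h$. So the sum is at most $2D^{1/4}$, and

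$$T_2\le\sqrt{40\sqrt D\,\nu\,T}\le\frac T2+20\sqrt D\,\nu.\tag{7}$$

Adding (6) and (7) gives $T\le\big(2\sqrt{80/3}+40\big)\sqrt D\,\nu\le51\sqrt D\,\nu$. ∎

## B Proofs in Section 4

All three constructions start from a uniformly random matrix $X\in\{\pm1\}^{d\times r}$. We write $X_S$ for the submatrix formed by the rows in $S$.

**Lemma 12.** *There is an absolute constant $C_1$ such that, if $r\ge2$ and $d\ge C_1r$, then with probability at least $1-4e^{-r}$,*

$$X^\top X\succeq\tfrac d4I\qquad\text{and}\qquad\|X_S\|_2^2\le C_1r\log d\quad\text{whenever }|S|\le r.\tag{8}$$

*Proof.* We use [19, Theorem 4.6.1]. It gives an absolute constant $C_0$ such that, for $m\ge r$ and $u\ge0$, all singular values of a uniformly random $m\times r$ sign matrix lie within $C_0(\sqrt r+u)$ of $\sqrt m$, with probability at least $1-2e^{-u^2}$.

For the first claim, take $m=d$ and $u^2=r$. For the second, take $m=r$ and $u^2=r\log d+r$, and apply a union bound over the at most $d^r$ sets of size $r$. Smaller sets follow by inclusion. ∎

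*Proof of Theorem 5.* Let $k=r$, $d=r^9$ and $A=XX^\top/r$. All asymptotics are for $r\to\infty$. By Lemma 12, with probability $1-o(1)$,

$$1\le\mathrm{OPT}\le9C_1\log r.\tag{9}$$

Let $\theta=\sqrt{(\log r)/r}<1$. For $x\in\{\pm1\}^r$, define the Riesz product

$$f(x):=\prod_{a=1}^r(1+\theta x_a)=\sum_{U\subseteq[r]}\theta^{|U|}\chi_U(x),\qquad\chi_U(x):=\prod_{a\in U}x_a.$$

This function is positive. For uniformly random $x$, it satisfies

$$\mathbb Ef=1,\qquad\mathbb Ef^2=(1+\theta^2)^r\le r,\qquad\mathbb Ef^4=(1+6\theta^2+\theta^4)^r\le r^7.$$

Let $\xi_1,\dots,\xi_d$ be the rows of $X$, and let $\circ$ denote the entrywise product. Define $K_{ij}:=f(\xi_i\circ\xi_j)$ for $i\ne j$, and $K_{ii}:=0$. Our solution is

$$W:=\frac1d\Big(I+\frac K{4r^8}\Big),$$

which has trace one.

**Positive semidefiniteness.** Write $f=g+h$, where $g$ collects the terms with $|U|\le4$. For large $r$,

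$$|g(x)|\le\kappa:=\sum_{|U|\le4}\theta^{|U|}\le(1+r\theta)^4\le r^3.$$

The matrix $G$ with entries $g(\xi_i\circ\xi_j)=\sum_{|U|\le4}\theta^{|U|}\chi_U(\xi_i)\chi_U(\xi_j)$ is positive semidefinite, and its diagonal entries equal $\kappa$. Thus $K=G-\kappa I+R$, where $R_{ij}=h(\xi_i\circ\xi_j)$ for $i\ne j$ and $R_{ii}=0$.

We expand $\mathbb E\operatorname{tr}(R^4)$ over tuples $(i_1,i_2,i_3,i_4)$ whose cyclically consecutive entries are distinct. There are three cases.

- If all four indices are distinct, orthogonality of the characters shows that the tuple contributes
$$\sum_{|U|\ge5}\theta^{4|U|}\le\sum_{n\ge5}\frac{(r\theta^4)^n}{n!}\le(r\theta^4)^5=\frac{\log^{10}r}{r^5}.$$
- If exactly one of $i_1=i_3$ and $i_2=i_4$ holds, it contributes $(\mathbb Eh^2)^2\le(\mathbb Ef^2)^2\le r^2$.
- If both hold, it contributes $\mathbb Eh^4\le(r^{7/4}+r^3)^4\le16r^{12}$.

The three cases contain at most $d^4$, $2d^3$ and $d^2$ tuples, respectively. Hence

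$$\mathbb E\operatorname{tr}(R^4)\le r^{31}\log^{10}r+2r^{29}+16r^{30}=o(r^{32}).$$

By Markov's inequality, $\|R\|_2\le r^8$ with probability $1-o(1)$. In that event, $K\succeq-2r^8I$, and so $W\succeq0$.

**The $\ell_1$ constraint and the objective.** The vectors $\xi_i\circ\xi_j$, $i<j$, are uniformly distributed and pairwise independent. Both $K_{ij}$ and $K_{ij}A_{ij}$ are functions of $\xi_i\circ\xi_j$. Their means are

$$\mathbb Ef=1\qquad\text{and}\qquad\mathbb E\Big[f(x)\cdot\frac1r\sum_ax_a\Big]=\theta.$$

Since $|A_{ij}|\le1$, both have variance at most $r$. Their averages over all pairs therefore have variance at most $r/\binom d2=o(\theta^2)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\sum_{i\ne j}K_{ij}\le2d^2,\qquad\sum_{i\ne j}K_{ij}A_{ij}\ge\frac{\theta d^2}2.$$

As $K$ is entrywise non-negative, these bounds give

$$\|W\|_1\le1+\frac r2\le k,\qquad\operatorname{tr}(AW)\ge\frac{\theta r}8=\frac{\sqrt{r\log r}}8.$$

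For large $r$, some $X$ satisfies all of the above events. For this $X$, the matrix $W$ is feasible, and (9) yields $\mathrm{SDP}/\mathrm{OPT}\ge\sqrt{r/\log r}\,/(72C_1)$. ∎

For the last two proofs, fix $X$ satisfying (8), and let $P:=X(X^\top X)^{-1}X^\top$. This is an orthogonal projection of rank $r$, and $P\preceq(4/d)XX^\top$. Consequently,

$$\lambda_1(P_{S,S})\le\frac{4C_1r\log d}d\qquad\text{whenever }|S|\le r.\tag{10}$$

*Proof of Theorem 6.* Let $k=r$, $d=\lfloor r^{3/2}/2\rfloor$ and $A=P$. Every feasible $W$ satisfies $\operatorname{tr}(PW)\le1$, with equality exactly when the range of $W$ lies in the range of $P$.

Let $v_1,\dots,v_r$ be an orthonormal basis of the range of $P$. With $q=1-1/r$, define

$$W^*:=\frac{1-q}{1-q^r}\sum_{i=1}^rq^{i-1}v_iv_i^\top.$$

This matrix has trace one. Since $q^r\le1/e$, we have $\lambda_1(W^*)\le2/r$, and hence

$$\|W^*\|_1\le d\,\|W^*\|_F\le d\sqrt{\lambda_1(W^*)}\le d\sqrt{2/r}\le k.$$

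So $W^*$ is optimal and $\mathrm{SDP}=1$, which proves properties 1 and 2. By (10), $\mathrm{OPT}=\mathcal O((\log r)/\sqrt r)$, which proves property 3. ∎

*Proof of Proposition 7.* Let $r$ be large, $k=r$, $d=\lceil r^2e^{r^\gamma}\rceil$ and $\alpha=r^{3/2}/(2d)$. In dimension $d+1$, define

$$A:=\begin{pmatrix}0&0\\0&P\end{pmatrix},\qquad W:=\begin{pmatrix}1-\alpha&0\\0&(\alpha/r)P\end{pmatrix}.$$

Since $\|P\|_1\le d\|P\|_F=d\sqrt r$, we have $\|W\|_1\le1+r/2\le k$, so $W$ is feasible. For $1\le i\le r$, we have $\lambda_{i+1}(W)=\alpha/r\le e^{-r^\gamma}\le e^{-i^\gamma}$, and all later eigenvalues vanish. Finally, $\operatorname{tr}(AW)=\alpha$, so (10) gives

$$\frac{\operatorname{tr}(AW)}{\mathrm{OPT}}\ge\frac{\sqrt r}{8C_1\log d}=\Omega(r^{1/2-\gamma}).$$

This tends to infinity with $r$. ∎
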